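# Exact Convexity, Uniqueness, and Sharp Cost in Fixed-Endpoint Minimum-Energy Control of the Bloch Ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum-energy control of a bilinear ensemble is a nonconvex problem, and the usual methods deliver only stationary controls. We remove the nonconvexity exactly for the Bloch ensemble with dispersion in the Larmor frequency alone, no relaxation, two unconstrained square-integrable controls, and initial and target states common to all spins. For every duration, the reachable profiles of squared distance to the target form a convex set, and the least energy producing a profile is an explicit convex functional. If the longitudinal components of the two states do not sum to zero, the minimum-energy control for a given tolerance is unique. In that case, a winding-number test decides whether a stationary control is globally optimal, and a contractive iteration over linear ensemble problems, with one checkable parameter, converges to the optimum. For all pairs of states, we also determine the leading term of the minimum energy in two limits: vanishing tolerance on a band centered at resonance, uniformly for time-bandwidth products bounded below, and exact steering of a growing number of spins in a bounded band.

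## 1. Introduction

Magnetic resonance spectroscopy, imaging, and quantum information processing all require one field to act in the same way on many spins with different resonance frequencies. The energy of the field heats the sample or the patient, so it should be as small as possible. Approximate controllability of such ensembles is well understood [1, 2]. Much less is known about whether the cheapest control is unique, how it can be recognized, and what it costs.

Wang and Li [3] approach fixed-endpoint problems for bilinear ensembles through a sequence of linear ensemble problems [4], with broadband excitation as their main application. Their convergence argument takes the control weight large, although scaling this weight does not change a minimum-energy problem with fixed endpoints. Their criterion for global optimality presupposes regularity of a limiting value function. Related fixed-point methods obtain uniqueness under a contraction hypothesis [5]. The limits of broadband pulses have been charted numerically [6], and Pontryagin extremals have been searched for a few spins or low orders of robustness [7].

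A second line of work uses the scattering theory of the Bloch equations. The Shinnar–Le Roux algorithm [8] and the inverse scattering method [9, 10] recover a pulse from its spinor, and the Zakharov–Shabat trace formula gives the least energy for a prescribed longitudinal magnetization. Half-pulse synthesis [11] prescribes one transverse component instead. These two constructions, both starting from equilibrium, are the closest precedents of our Theorem 3.2. Ong et al. [12] relax discrete pulse design to a semidefinite program, which they find numerically to be tight in most, but not all, of their examples.

In this paper, we consider the ensemble

$$
\frac{d}{dt}X(t,\omega)=\begin{bmatrix}0&-\omega&u_1\\ \omega&0&-u_2\\ -u_1&u_2&0\end{bmatrix}X(t,\omega),\qquad X(0,\omega)=X_0, \tag{1.1}
$$

with $u\in L^2([0,T];\mathbb R^2)$, and the problem

$$
\min\ E(u)=\int_0^T(u_1^2+u_2^2)\,dt\qquad\text{s.t.}\quad |X(T,\omega)-X_f|\le\varepsilon\ \ \text{for all }\omega\in K. \tag{P1}
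$$

Here $X_0,X_f$ are unit vectors independent of $\omega$, and $K\subset\mathbb R$ is compact. Either $\varepsilon>0$, or $\varepsilon=0$ and $K$ is finite. We write $E^*$ for the infimum in (P1) and put

$$
\kappa_\pm=\tfrac12\,|e_3\cdot(X_0\pm X_f)|,\qquad \gamma=1-\kappa_+ .
$$

We prove three results.

1. Problem (P1) is equivalent to an explicit convex problem for the profile $|X(T,\cdot)-X_f|^2$ (Theorem 3.2). No smallness of the flip angle, duration, or bandwidth is assumed.
2. If $\kappa_+>0$, then (P1) has exactly one solution. A stationary control is that solution if and only if a planar curve computed from it avoids the origin and does not wind around it. The solution is also the limit of a contractive iteration (Theorems 4.1–4.3).
3. For $K=[-\Omega,\Omega]$, the leading term of $E^*$ as $\varepsilon\to0$ is determined by a complete elliptic integral, uniformly for $T\Omega$ bounded below. Exact steering of $N$ spins in a fixed band and a fixed time costs $(4\gamma+o(1))N^2/T$ (Theorem 5.1).

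Section 2 represents (1.1) by a linear ensemble with the same energy. Section 3 establishes convexity, Section 4 treats global optimality and convergence, and Section 5 derives the energy laws. Section 6 gives examples, and two technical proofs are placed in the Appendix.

## 2. A linear ensemble representation of the Bloch ensemble

Let $H^2$ and $H^\infty$ be the Hardy spaces of the upper half-plane $\mathbb C_+$, whose basic theory [13] we use freely. Unmarked integrals are over $\omega\in\mathbb R$, and $\|\cdot\|$ is the $L^2$ norm. Put

$$
PW[\alpha,\beta]=\Big\{\int_\alpha^\beta k(\tau)e^{iz\tau}d\tau:\ k\in L^2\Big\},\qquad \mathcal H=PW[0,T],\qquad h^\#(z)=e^{izT}\,\overline{h(\bar z)} .
$$

The map $\#$ is a conjugate-linear isometric involution of $\mathcal H$. Every $h\in\mathcal H$ satisfies $\sup_{\mathbb R}|h|\le\sqrt{T/2\pi}\,\|h\|$ and tends to zero at infinity in $\overline{\mathbb C}_+$. Every $h\in H^2$ satisfies $h(iy)=o(y^{-1/2})$ as $y\to\infty$.

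### 2.1. Spinor form and the backward sweep

A unit vector $\psi\in\mathbb C^2$ represents the state with $x_1+ix_2=2\bar\psi_1\psi_2$ and $x_3=|\psi_1|^2-|\psi_2|^2$. With $q=(u_1-iu_2)/2$, equation (1.1) is the image, at $z=\omega$, of

$$
\dot\psi_1=-\bar q\,\psi_2,\qquad \dot\psi_2=iz\,\psi_2+q\,\psi_1 . \tag{2.1}
$$

The transition matrix $U(z)$ over $[0,T]$ is entire, and $e^{-i\omega T/2}U(\omega)\in SU(2)$ for real $\omega$. Hence

$$
U=\begin{bmatrix}a&-b^\#\\ b&a^\#\end{bmatrix}. \tag{2.2}
$$

**Lemma 2.1.** *The map $q\mapsto(a,b)$ is a bijection from $L^2(0,T)$ onto the set of $(a,b)\in(1+\mathcal H)\times\mathcal H$ with $|a|^2+|b|^2=1$ on $\mathbb R$. It is smooth, its inverse is Lipschitz on bounded sets, and*

$$
\|a-1\|^2+\|b\|^2=2\pi\|q\|^2 . \tag{2.3}
$$

*Proof:* See Appendix 8.1. $\square$

This is the continuous-time Shinnar–Le Roux correspondence; compare [10, 14] for other function classes. We prove it because we need this exact $L^2$ form. A Hilbert-norm representation of the energy in the $SU(1,1)$ setting is used in [15].

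### 2.2. Amplitudes relative to the target

Let $\xi,\chi_+,\chi_-$ be unit spinors representing $X_0,X_f,-X_f$. Then $\chi_\pm$ are orthonormal. Define

$$
f_u=\langle U\xi,\chi_-\rangle,\qquad g_u=\langle U\xi,\chi_+\rangle,\qquad p_u(\omega)=|f_u(\omega)|^2=\tfrac14|X(T,\omega)-X_f|^2,
$$

with the inner product linear in its first argument. We call $p_u$ the *error profile*. The subscript $\circ$ refers to $u=0$.

Both $f_\circ$ and $g_\circ$ have the form $c_0+c_1e^{izT}$. The squared moduli of the components of a spinor are $(1\pm x_3)/2$. It follows that $\big||c_0|^2-|c_1|^2\big|$ equals $\kappa_-$ for $f_\circ$ and $\kappa_+$ for $g_\circ$.

**Proposition 2.2.** *The map $u\mapsto(f_u,g_u)$ is a smooth bijection onto the set of $(f,g)\in(f_\circ+\mathcal H)\times(g_\circ+\mathcal H)$ with $|f|^2+|g|^2=1$ on $\mathbb R$. Its inverse is Lipschitz on bounded sets, and*

$$
E(u)=\frac2\pi\big(\|f_u-f_\circ\|^2+\|g_u-g_\circ\|^2\big). \tag{2.4}
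$$

*Proof:* For any $(a,b)\in(1+\mathcal H)\times\mathcal H$, define $U$ by (2.2). Then $|U\xi|^2=|a|^2+|b|^2$ on $\mathbb R$, and

$$
(U-U_\circ)\xi=\big(\xi_1(a-1)-\xi_2b^\#,\ \ \xi_1b+\xi_2(a-1)^\#\big).
$$

As a function of $(a-1,b)$, the right side is a real-linear isometry of $\mathcal H\times\mathcal H$. Its inverse is the same map with $\xi$ replaced by $(\bar\xi_1,-\xi_2)$. Now pass to the basis $\chi_\mp$ and apply Lemma 2.1, with $E(u)=4\|q\|^2$. $\square$

**Remark 1.** The space $\mathcal H$ is the reachable set from zero of the oscillator ensemble $\dot y=i\omega y+v(t)$. Thus the Bloch ensemble is represented by two linear ensembles, with the same energy up to a constant factor. The only nonlinearity left is the terminal condition $|f|^2+|g|^2=1$.

## 3. Convexity of the minimum energy

### 3.1. The cheapest function with a given modulus

Let $h_\circ=c_0+c_1e^{izT}$, $\kappa=\big||c_0|^2-|c_1|^2\big|$, and $\phi(x)=x-1-\log x$. If $\kappa=0$, choose $s_0\in\mathbb R$ with $h_\circ=c_0(1-e^{i(z-s_0)T})$, and let $s_n=s_0+2\pi n/T$. For $\rho\in|h_\circ|^2+PW[-T,T]$ with $\rho\ge0$ on $\mathbb R$, define the convex functional

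$$
I(\rho)=\begin{cases}\displaystyle\kappa\int\phi\big(\rho/|h_\circ|^2\big)\,d\omega,&\kappa>0,\\[2mm] \displaystyle\frac{2\pi}{T}\sum_{n\in\mathbb Z}\rho(s_n),&\kappa=0.\end{cases} \tag{3.1}
$$

If $\kappa>0$, then $\rho$ has finitely many real zeros, each of finite order. Thus $\log(\rho/|h_\circ|^2)\in L^2$ and $I(\rho)<\infty$.

For $k\in\mathcal H$ we have

$$
\|k\|^2=\int\frac{\kappa\,|k|^2}{|h_\circ|^2}\quad(\kappa>0),\qquad\quad \|k\|^2=\frac{2\pi}T\sum_n|k(s_n)|^2\quad(\kappa=0). \tag{3.2}
$$

The second identity is the sampling theorem. For the first, $\kappa/|h_\circ|^2$ is a Poisson kernel in the angle $\omega T$, with mean one, and $e^{in\omega T}k\perp k$ for $n\ne0$.

For $h\in h_\circ+\mathcal H$, let $Z(h)=\sum|\operatorname{Im}z_j|$. The sum runs over the zeros of $h$ in $\mathbb C_+$ if $|c_0|>|c_1|$, and over those in the lower half-plane if $|c_0|<|c_1|$. Put $Z(h)=0$ if $\kappa=0$.

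**Lemma 3.1.** *(a) Every $h\in h_\circ+\mathcal H$ satisfies*

$$
\|h-h_\circ\|^2=I(|h|^2)+4\pi\kappa Z(h).
$$

*(b) Every $\rho$ as above with $I(\rho)<\infty$ equals $|h|^2$ for some $h\in h_\circ+\mathcal H$ with $Z(h)=0$. If $\kappa>0$, this $h$ is unique.*

*Proof:* Let $\kappa>0$. Applying $\#$ if necessary, assume $|c_0|>|c_1|$, so that $h_\circ^{\pm1}\in H^\infty$.

For (a), put $G=h/h_\circ$. Then $G-1\in H^2$ and $G\to1$ at infinity in $\overline{\mathbb C}_+$, so $G$ has finitely many zeros there. Pointwise,

$$
\operatorname{Re}(G-1)-\log|G|=\tfrac12\big(\phi(|G|^2)-|G-1|^2\big).
$$

The Poisson formula for $\operatorname{Re}(G-1)$ and the Poisson–Jensen formula for $\log|G|$ therefore give

$$
\operatorname{Re}(G(iy)-1)-\log|G(iy)|=\frac y{2\pi}\int\frac{\phi(|G|^2)-|G-1|^2}{\omega^2+y^2}+\sum_j\log\Big|\frac{iy-\bar z_j}{iy-z_j}\Big| .
$$

The left side is $O(|G(iy)-1|^2)=o(1/y)$. Multiplying by $y$ and letting $y\to\infty$ yields

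$$
\|G-1\|^2=\int\phi(|G|^2)+4\pi Z(h).
$$

Multiply by $\kappa$ and use (3.2).

For (b), take $F\in H^2$ with $2\operatorname{Re}F=\log(\rho/|h_\circ|^2)$ on $\mathbb R$, and set

$$
h=h_\circ e^F. \tag{3.3}
$$

This function is outer, and $|h|^2=\rho$. Since $\operatorname{Re}F$ is bounded above, $|e^F-1|\le C|F|$, so $h-h_\circ\in H^2$.

On $\mathbb R$, the bounded function $e^{i\omega T}\bar h=e^{i\omega T}\rho/h$ is the quotient of an $H^\infty$ function by an outer function. It belongs to $H^\infty$ by Smirnov's theorem. Thus $e^{i\omega T}\overline{(h-h_\circ)}\in H^2$ as well, which means $h-h_\circ\in\mathcal H$. For any factor $h$ with $Z(h)=0$, the quotient $h/h_\circ$ is outer and tends to $1$ at $i\infty$. This proves uniqueness.

Let $\kappa=0$. Part (a) is (3.2), because $h_\circ(s_n)=0$. For (b), we use the Fejér–Riesz theorem for entire functions [16, §7.5]: a function of exponential type at most $T$ that is bounded and nonnegative on $\mathbb R$ equals $|\varphi|^2$ there, with $\varphi$ of type at most $T/2$.

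Apply this to $\rho$ and put $h=e^{izT/2}\varphi$. The samples $h(s_n)$ are square-summable, so some $k\in\mathcal H$ has the same samples. The function $e^{-izT/2}(h-k)$ is $O(e^{T|\operatorname{Im}z|/2})$ and vanishes at every $s_n$. Its quotient by $\sin(T(z-s_0)/2)$ is bounded and entire, hence constant. Therefore $h=c(1-e^{i(z-s_0)T})+k$. Since $\rho-|h_\circ|^2\to0$ at infinity, $|c|=|c_0|$. A unimodular multiple of $h$ thus lies in $h_\circ+\mathcal H$. $\square$

### 3.2. The equivalent convex problem

Let $I_-$ and $I_+$ be the functionals (3.1) of $f_\circ$ and $g_\circ$. Define

$$
\mathcal E(p)=\frac2\pi\big(I_-(p)+I_+(1-p)\big),\qquad
\mathcal P=\{p\in p_\circ+PW[-T,T]:\ 0\le p\le1,\ \mathcal E(p)<\infty\}.
$$

**Theorem 3.2.** *Let $T>0$ and the unit vectors $X_0,X_f$ be arbitrary. The set of reachable error profiles is the convex set $\mathcal P$. Every control satisfies*

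$$
E(u)=\mathcal E(p_u)+8\kappa_-Z(f_u)+8\kappa_+Z(g_u), \tag{3.4}
$$

*and every $p\in\mathcal P$ satisfies $\min\{E(u):p_u=p\}=\mathcal E(p)$. If $\kappa_+\kappa_->0$, exactly one control attains this minimum. In particular, the convex problem*

$$
\min\ \mathcal E(p)\qquad\text{s.t.}\quad p\in\mathcal P,\quad p\le\varepsilon^2/4\ \text{ on }K \tag{P2}
$$

*has the value $E^*$, and its solutions are the profiles of the solutions of (P1).*

*Proof:* We have $p_u\in p_\circ+PW[-T,T]$ because $f_u\in f_\circ+\mathcal H$. Formula (3.4) follows from (2.4) and Lemma 3.1(a), and it shows that $p_u\in\mathcal P$.

Conversely, let $p\in\mathcal P$. Lemma 3.1(b) supplies $f$ and $g$ with $|f|^2=p$, $|g|^2=1-p$, and $Z(f)=Z(g)=0$. They are unique if $\kappa_+\kappa_->0$. By Proposition 2.2, each such pair comes from exactly one control, whose energy is $\mathcal E(p)$. Finally, $I_\pm$ are convex, so $\mathcal E$ and $\mathcal P$ are convex. $\square$

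The same reduction applies to any convex constraint or terminal cost on $p$. Examples are the mean fidelity, and pass bands combined with stop bands for the component $X\cdot X_f$.

We will also need a supply of feasible controls. Let $\mathcal W_T$ be the set of $w\in1+PW[-T,T]$ with $0\le w\le1$ on $\mathbb R$ and $\log w\in L^1$.

**Lemma 3.3.** *For each $w\in\mathcal W_T$, there is a control with*

$$
p_u\le w\,\max_{\mathbb R}p_\circ,\qquad E(u)\le\frac{2\gamma}\pi\int\log\frac1w .
$$

*Proof:* Lemma 3.1 gives $a\in1+\mathcal H$ with $|a|^2=w$ and $\|a-1\|^2=\int\phi(w)$. Since $1-w\in L^1$, the Fejér–Riesz theorem gives $b\in\mathcal H$ with $|b|^2=1-w$.

Let $(f,\hat g)$ be the coordinates of $(\xi_1a,\xi_2a^\#)$ in the basis $\chi_\mp$. Then

$$
|f|^2+|\hat g|^2=w,\qquad \|f-f_\circ\|^2+\|\hat g-g_\circ\|^2=\int\phi(w).
$$

If $f_\circ=c_0+c_1e^{izT}$, then $f=c_0a+c_1a^\#$. Hence $|f|^2\le w\max p_\circ$.

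Now $1-|f|^2=|\hat g|^2+|b|^2$ and $1+|b|^2/|\hat g|^2\ge1/w$. In both cases of (3.1), the identities (3.2) give

$$
I_+(1-|f|^2)\le I_+(|\hat g|^2)+\|b\|^2-\kappa_+\int\log\frac1w .
$$

Moreover, $I_+(|\hat g|^2)\le\|\hat g-g_\circ\|^2$. Take $g$ from Lemma 3.1(b) for $1-|f|^2$. The control associated with $(f,g)$ satisfies

$$
\frac\pi2E(u)\le\int\Big(\phi(w)+1-w-\kappa_+\log\frac1w\Big)=\gamma\int\log\frac1w.\qquad\square
$$

Put $\operatorname{sinc}x=(\sin x)/x$ and $\varsigma(x)=1-\operatorname{sinc}^2x$. Then $\varsigma\in\mathcal W_2$ and $\varsigma(x)\le x^2$. Lemma 3.3, applied to

$$
w(\omega)=\prod_{j=1}^n\varsigma\Big(\frac{T(\omega-\omega_j)}{2n}\Big), \tag{3.5}
$$

shows that (P1) is always feasible. For finite $K$, let the $\omega_j$ enumerate $K$. For $\varepsilon>0$, take all $\omega_j=0$ and $n$ large.

### 3.3. A special case: excitation from equilibrium

Let $X_0=e_3$, and let $X_f$ have polar angle $\theta\in(0,\pi)$. Then $p_\circ=\kappa_-=\sin^2(\theta/2)$ is constant and $\kappa_+=1-p_\circ$. The least energy becomes an integrated relative entropy:

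$$
\mathcal E(p)=\frac2\pi\int D\big(p_\circ\,\|\,p(\omega)\big)\,d\omega,\qquad D(s\|p)=s\log\frac sp+(1-s)\log\frac{1-s}{1-p}. \tag{3.6}
$$

**Corollary 3.4.** *In this case, if $0<\varepsilon<|X_0-X_f|$, then for every $T$*

$$
E^*\ge\frac2\pi|K|\,D(p_\circ\|\varepsilon^2/4),
$$

*where $|K|$ is Lebesgue measure. Moreover, $E^*$ converges to the right side as $T\to\infty$.*

*Proof:* The bound holds because $D(p_\circ\|\cdot)$ is nonnegative and decreases on $(0,p_\circ]$.

For the limit, take a bounded open set $O\supset K$ and $0<\delta<\varepsilon^2/4$. Convolve $p_\circ-(p_\circ-\delta)1_O$ with the Fejér kernel of type $T$. The result lies in $\mathcal P$ and tends to $\delta$ uniformly on $K$. By Jensen's inequality, its cost is at most $\frac2\pi|O|D(p_\circ\|\delta)$. Let $|O|\downarrow|K|$ and $\delta\uparrow\varepsilon^2/4$. $\square$

## 4. Global optimality and convergence

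Throughout this section, $\kappa_+>0$. Equivalently, $\max_{\mathbb R}|f_\circ|<1$. For a closed convex set $\mathcal C\subset f_\circ+\mathcal H$, consider

$$
\min\ E(u)\qquad\text{s.t.}\quad f_u\in\mathcal C. \tag{P3}
$$

We call $\mathcal C$ *regular* if it contains some $\hat f$ with $\sup_{\mathbb R}|\hat f|<1$. Problem (P1) corresponds to $\mathcal C=\{f:|f|\le\varepsilon/2\text{ on }K\}$, which is regular by Lemma 3.3 and (3.5). The same holds if the tolerance is imposed in mean square on $K$.

### 4.1. Uniqueness of the optimal control

By Proposition 2.2 and Lemma 3.1, every $f\in f_\circ+\mathcal H$ with $|f|\le1$ on $\mathbb R$ is reachable. The least energy that produces it is

$$
\mathcal J(f)=\frac2\pi\big(\|f-f_\circ\|^2+I_+(1-|f|^2)\big).
$$

Exactly one control $u[f]$ attains this value, namely the one with $Z(g)=0$.

Put $\Phi(\zeta)=-\log(1-|\zeta|^2)$ and $n(\zeta)=\zeta/(1-|\zeta|^2)$, so that $\nabla\Phi=2n$. Applying (3.2) to $f-f_\circ$, with the weight $\kappa_+/|g_\circ|^2$, gives

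$$
\mathcal J(f)=\frac{2\kappa_+}\pi\int\Big(\Phi(f)-\Phi(f_\circ)-2\operatorname{Re}\big[\,\overline{n(f_\circ)}\,(f-f_\circ)\big]\Big). \tag{4.1}
$$

The integrand is nonnegative. Since $\Phi(\zeta)-|\zeta|^2$ is convex, so is $\mathcal J(f)-\frac{2\kappa_+}\pi\|f-f_\circ\|^2$.

**Theorem 4.1.** *Let $\kappa_+>0$. If (P3) is feasible, it has exactly one solution $u^*$. With $f^*=f_{u^*}$, every feasible $u$ satisfies*

$$
E(u)-E(u^*)\ge\frac{2\kappa_+}\pi\|f_u-f^*\|^2 .
$$

*If $\mathcal C$ is regular, then $r^*:=\sup_{\mathbb R}|f^*|<1$. All these conclusions apply to (P1).*

*Proof:* The set $\mathcal C\cap\{|f|\le1\}$ is closed, convex, and nonempty. On it, $\mathcal J$ is finite, strongly convex, and lower semicontinuous by Fatou's lemma. It therefore has a unique minimizer $f^*$, with the stated quadratic growth, and $u^*=u[f^*]$.

Let $\mathcal C$ be regular, and suppose $|f^*(\omega_0)|=1$. Consider the integrand of (4.1) along $f^*+t(\hat f-f^*)$. As $t\downarrow0$, its difference quotients decrease from an integrable function to

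$$
2\operatorname{Re}\big[\,\overline{(n(f^*)-n(f_\circ))}\,(\hat f-f^*)\big].
$$

Near $\omega_0$, we have $1-|f^*|^2=O((\omega-\omega_0)^2)$ and $\operatorname{Re}[\overline{f^*}(\hat f-f^*)]\le-c<0$. By monotone convergence, the directional derivative of $\mathcal J$ is $-\infty$, a contradiction. Finally, $\limsup_{|\omega|\to\infty}|f^*|=\max|f_\circ|<1$. $\square$

The barrier argument in this proof is borrowed from entropy methods for analytic interpolation [17].

### 4.2. A necessary and sufficient condition for global optimality

We call a feasible $u$ *stationary* if $\langle u,v\rangle\ge0$ whenever $f_u+Df_uv\in\mathcal C$, where $Df_u$ is the derivative with respect to the control. This says that $u$ is the minimum-energy control of the problem linearized along its own trajectory.

Every normal Pontryagin extremal of (P1) is stationary. For $\varepsilon=0$, such an extremal is a critical point of $E+\sum_j\operatorname{Re}[\lambda_jf(\omega_j)]$. For $\varepsilon>0$, it is a critical point of $E+\int|f|^2d\mu$, with $\mu\ge0$ carried by the active frequencies.

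**Theorem 4.2.** *Let $\kappa_+>0$ and let $\mathcal C$ be regular. A feasible control $u$ is the global minimizer of (P3) if and only if*

*(i) $u$ is stationary, and*

*(ii) the closed curve $g_u(\omega)/g_\circ(\omega)$, $\omega\in\mathbb R\cup\{\infty\}$, avoids the origin and has winding number zero about it.*

*Proof:* By the argument principle, (ii) means that $\sup|f_u|<1$ and $Z(g_u)=0$. The minimizer satisfies (ii) by Theorem 4.1. It remains to show that, under (ii), stationarity is equivalent to optimality.

Condition (ii) persists under small perturbations of $u$. Hence $E(u')=\mathcal J(f_{u'})$ for $u'$ near $u$. At every $f$ with $\sup|f|<1$, the functional $\mathcal J$ is Fréchet differentiable, with

$$
D\mathcal J(f)k=\frac{4\kappa_+}\pi\operatorname{Re}\int\overline{(n(f)-n(f_\circ))}\,k . \tag{4.2}
$$

Thus $2\langle u,v\rangle=D\mathcal J(f_u)Df_uv$ for all $v$.

We claim that $Df_u$ maps onto $\mathcal H$. Formula (3.3), applied after $\#$ if necessary, shows that the factor $g$ with $Z(g)=0$ is a locally Lipschitz function of $f$ on $\{\sup|f|<1\}$. By Proposition 2.2, so is $u[f]$. Given $k\in\mathcal H$, the quotients $v_t=(u[f_u+tk]-u)/t$ are therefore bounded, and $Df_uv_t\to k$. Any weak limit $v$ satisfies $Df_uv=k$, which proves the claim.

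Consequently, (i) holds if and only if $D\mathcal J(f_u)(f-f_u)\ge0$ for all $f\in\mathcal C$. By convexity, this is equivalent to $f_u=f^*$. Under (ii) we have $u=u[f_u]$, so it is also equivalent to $u=u^*$. $\square$

### 4.3. Convergence of an iterative method

For $0<r<1$, put

$$
n_r(\zeta)=\frac{\zeta}{1-\min(|\zeta|,r)^2},\qquad \lambda=\frac{(1-r^2)^2}{1+r^2}.
$$

Let $\Pi$ be the nearest-point map from $f_\circ+L^2(\mathbb R)$ onto $\mathcal C$, and iterate

$$
f^{(k+1)}=\Pi\big[f^{(k)}-\lambda\big(n_r(f^{(k)})-n_r(f_\circ)\big)\big]. \tag{4.3}
$$

By Remark 1, each step is a least-squares control problem for the oscillator ensemble, with a convex terminal constraint. As in [3], only linear ensemble problems are solved. Here the linear system is the same at every step.

**Theorem 4.3.** *Let $\kappa_+>0$ and let $\mathcal C$ be regular. The iteration (4.3) is a contraction with factor $1-\lambda$. Its fixed point $f_r$ satisfies $\sup|f_r|\le r$ if and only if $r\ge r^*$. In that case $f_r=f^*$. Moreover, from any initial point in $f_\circ+\mathcal H$, the controls $u[f^{(k)}]$ are then defined for large $k$ and*

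$$
\|u[f^{(k)}]-u^*\|=O\big((1-\lambda)^k\big).
$$

*Proof:* The map $n_r$ is continuous. Off the circle $|\zeta|=r$, its real Jacobian is symmetric, with eigenvalues in $[1,1/\lambda]$. Hence $\zeta-\lambda n_r(\zeta)$ is $(1-\lambda)$-Lipschitz. Since $\Pi$ is nonexpansive, (4.3) is a contraction.

If $f\in\mathcal C$ and $\sup|f|\le r$, then also $\max|f_\circ|\le r$. By (4.2), such an $f$ is a fixed point exactly when $D\mathcal J(f)(f'-f)\ge0$ for all $f'\in\mathcal C$, that is, when $f=f^*$. This proves both implications. The last assertion follows because $u[f]$ is Lipschitz near $f^*$. $\square$

Thus $r^*$ need not be known in advance. One tries $r=1-2^{-j}$ until $\sup|f_r|\le r$.

## 5. Minimum energy of large ensembles

The endpoints $X_0,X_f$ are now fixed and arbitrary, so $\kappa_+=0$ is allowed again.

**Theorem 5.1.** *(a) Fix $\tau>0$. Let $K=[-\Omega,\Omega]$, and let $A>0$ be the unique solution of*

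$$
T\int_0^{\pi/2}\frac{A^2\cos^2\varphi}{\sqrt{\Omega^2+A^2\sin^2\varphi}}\,d\varphi=2\log\frac2\varepsilon . \tag{5.1}
$$

*Then $E^*=(\gamma+o(1))\,TA^2$ as $\varepsilon\to0$, uniformly over all $T,\Omega$ with $T\Omega\ge\tau$.*

*(b) Let $K$ consist of $N$ distinct points of $[-\Omega,\Omega]$, and let $\varepsilon=0$. Then $E^*=(4\gamma+o(1))\,N^2/T$ as $N\to\infty$ and $T\Omega/N\to0$, uniformly in the positions of the points.*

Solving (5.1) in its two extreme regimes gives, as $\varepsilon\to0$,

$$
E^*=\frac{4\gamma+o(1)}T\Big(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big)^2\quad\text{for fixed }T,\Omega,
$$

$$
E^*=\frac{8\gamma+o(1)}\pi\,\Omega\log\frac1\varepsilon\quad\text{if }\frac{T\Omega}{\log(1/\varepsilon)}\to\infty .
$$

We will use the invariance under time scaling: multiplying $T$ by a constant divides frequencies, amplitudes, and energies by that constant.

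### 5.1. Two estimates

The first estimate is an asymptotic converse of Lemma 3.3.

**Lemma 5.2.** *Let $u_n$ be controls on $[0,T_n]$ with $\int_{-R_n}^{R_n}\log(1/p_{u_n})\ge M_n>0$. If $M_n/R_n\to\infty$ and $M_nT_n\to\infty$, then $\liminf E(u_n)/M_n\ge2\gamma/\pi$.*

*Proof:* Rescale so that $M_n=2\pi$. Then $R_n\to0$ and $T_n\to\infty$. We may assume $E(u_n)\to E_\infty<\infty$.

Consider the four functions $f,f^\#,g,g^\#$ of $u_n$. Restrict their $L^2$ kernels to $[0,T_n/2]$, and pass to weak limits in $L^2(0,\infty)$ along a subsequence. The four functions then converge pointwise in $\mathbb C_+$ to functions $H_j\in d_j+H^2$ with $|H_j|\le1$. The constants $d_j$ are the coefficients of $f_\circ$ and $g_\circ$, up to conjugation. Hence

$$
\sum_j|d_j|^2=1,\qquad \big||d_3|^2-|d_4|^2\big|=\kappa_+ .
$$

The restricted kernels use complementary halves of the kernels of $f$ and $g$. So (2.4) gives

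$$
\frac\pi2E_\infty\ge\sum_{j=1}^4\|H_j-d_j\|^2. \tag{5.2}
$$

For nonzero $H\in H^\infty$, put $\sigma(H)=-\limsup_{y\downarrow0}y\log|H(iy)|$. This is the largest $\sigma\ge0$ with $e^{i\sigma/z}H\in H^\infty$, and it is additive over products. These are the standard properties of mean type [18, Theorems 9 and 10], after the substitution $z\mapsto-1/z$. We claim that

$$
\|H-d\|^2\ge2\pi|d|^2\sigma(H)\qquad\text{if } H\in d+H^2 . \tag{5.3}
$$

Indeed, write $H=SG$ with $S=e^{-i\sigma(H)/z}$. Both $S-1$ and $G-d$ are bounded and have square-integrable boundary values, so they lie in $H^2$. The two terms of

$$
H-d=S(G-d)+d(S-1)
$$

are orthogonal, because $\int(G-d)(1-S)=0$. Finally, $\|S-1\|^2=2\pi\sigma(H)$, which proves (5.3).

The Poisson inequality bounds both $\log|f(iy)|$ and $\log|f^\#(iy)|$ by $-y/(R_n^2+y^2)$. Hence each of $H_1,H_2$ is zero or has $\sigma\ge1$.

The identity $ff^\#+gg^\#=e^{izT_n}$ gives $H_3H_4=-H_1H_2$. If $d_3d_4\neq0$, all four functions are nonzero, and $\sigma(H_3)+\sigma(H_4)\ge2$. In every case, (5.2) and (5.3) yield

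$$
\frac\pi2E_\infty\ge2\pi\big(|d_1|^2+|d_2|^2+2\min(|d_3|^2,|d_4|^2)\big)=2\pi\gamma .\qquad\square
$$

The second estimate joins a function that is efficient near the band to one that is efficient far from it.

**Lemma 5.3.** *Let $w_1$ be entire of exponential type at most $T_1$, with $0\le w_1\le1$ on $\mathbb R$, and let $w_2\in\mathcal W_{T_2}$. Then $w=w_1+w_2-w_1w_2$ lies in $\mathcal W_{T_1+T_2}$, and for every $Y>0$,*

$$
\int\log\frac1w\le\pi Y\big(T_1Y-\log|w_1(iY)|\big)+\int\frac{\omega^2}{\omega^2+Y^2}\log\frac1{w_2}. \tag{5.4}
$$

*Proof:* We have $1-w=(1-w_1)(1-w_2)\in PW[-T_1-T_2,T_1+T_2]$ and $\max(w_1,w_2)\le w\le1$. Therefore

$$
\log\frac1w\le\frac{Y^2}{\omega^2+Y^2}\log\frac1{w_1}+\frac{\omega^2}{\omega^2+Y^2}\log\frac1{w_2}.
$$

Integrate, and apply the Poisson inequality to $e^{iT_1z}w_1\in H^\infty$. $\square$

### 5.2. A continuum of spins

*Proof of Theorem 5.1(a):* It suffices to argue along an arbitrary sequence of parameters with $\varepsilon\to0$ and $T\Omega\ge\tau$. Put

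$$
L=2\log(2/\varepsilon),\qquad R=\sqrt{\Omega^2+A^2},\qquad M=\tfrac\pi2TA^2,\qquad \nu=TA^2/R .
$$

The constraint reads $p\le e^{-L}$ on $K$. We have

$$
2\Omega L\le M\le2RL,\qquad \frac R\Omega\le1+\frac{\nu}{T\Omega},\qquad L\le\nu\log\frac{eR}\Omega . \tag{5.5}
$$

The first pair follows by bounding the denominator in (5.1), and the second inequality from $\nu\ge T(R-\Omega)$. For the last, replace $\cos^2\varphi$ by $\cos\varphi$ to get $L\le TA\operatorname{artanh}(A/R)$. Then use $\operatorname{artanh}k\le k(1-\frac12\log(1-k^2))$, which follows from the power series.

In particular, $L\le\nu\log(e+e\nu/\tau)$, so $\nu\to\infty$.

We use a comb map of the kind familiar in extremal problems for entire functions [19]. On $\overline{\mathbb C}_+$, define

$$
\Theta(z)=T\int_0^z\sqrt{\frac{s^2-R^2}{s^2-\Omega^2}}\,ds,\qquad V=\operatorname{Im}\Theta-L,
$$

with the root tending to $1$ at infinity. Extend $V$ by $V(\bar z)=V(z)$.

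The derivative $\Theta'$ is positive inside the real set $\Sigma=K\cup\{|\omega|\ge R\}$ and imaginary in the two gaps. The substitution $s^2=\Omega^2+A^2\sin^2\varphi$ and (5.1) show that $V=-L$ on $K$, that $V=0$ for $|\omega|\ge R$, and that $V$ is monotone in between. Moreover, $V$ is harmonic off $\Sigma$.

At infinity, $\Theta-iL=Tz+c+TA^2/(2z)+O(|z|^{-3})$ with $c$ real. Thus $V-T|y|$ is bounded, and it is the Poisson integral of $V|_{\mathbb R}$. Comparing the coefficients of $1/y$ gives

$$
\int_{-R}^R(-V)=M,\qquad\text{and hence}\qquad \pi Y\big(TY-V(iY)\big)\le M\quad(Y>0). \tag{5.6}
$$

*Lower bound.* A feasible profile extends to an entire function with $|p(z)|\le e^{T|y|}$. So $\log|p|-V$ is subharmonic and bounded above off $\Sigma$, and nonpositive on $\Sigma$. By the Phragmén–Lindelöf principle, it is nonpositive everywhere. Hence $\int_{-R}^R\log(1/p)\ge M$.

Since $M/R=\pi\nu/2$ and $MT\ge\pi\nu^2/2$, Lemma 5.2 gives $E^*\ge(\gamma-o(1))TA^2$.

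*Upper bound.* Fix $0<\eta<1$. We claim that there are functions

$$
w\in\mathcal W_{(1+2\eta)T},\qquad w\le e^{-L}\text{ on }K,\qquad \int\log\frac1w\le(1+\eta+o(1))M. \tag{5.7}
$$

If $T\Omega\ge L^2$, then (5.5) gives $\nu\le4L/\pi$ and $M=2\Omega L(1+O(1/L))$. A function constructed for the duration $L^2/\Omega$ then serves for $T$. We may therefore assume $T\Omega\le L^2$.

Rescale so that $R=1$. Then $\nu\le T\le L^2+\nu$ and $\Omega\ge\tau/T$, so $\log(T^2/\Omega)=o(\nu)$.

Lemma 8.1 supplies $w_1$ of type at most $T+4$ with $0\le w_1\le\frac12e^V$ on $\mathbb R$. For each fixed $Y$, it satisfies $\log|w_1(iY)|\ge V(iY)-o(\nu)$. Take

$$
w_2=\varsigma(\eta\omega/4)^{\lceil\nu\rceil}\in\mathcal W_{\eta T}.
$$

On $K$, (5.5) gives $w_2\le(\Omega/e)^{2\nu}\le e^{-2L}$. Thus $w_1+w_2\le e^{-L}$ there.

By dominated convergence, we can fix $Y$, depending only on $\eta$, so that the last term of (5.4) is at most $\eta\nu\le\eta M$. By (5.6), the first term is at most $M+o(\nu)$. This proves (5.7).

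Now apply (5.7) with the duration $T/(1+2\eta)$. The integral in (5.1), divided by $A$, increases with $A$. Hence the new values of $A$ and $M$ are at most $1+2\eta$ times the old ones. Lemma 3.3 gives

$$
E^*\le\gamma(1+2\eta)(1+\eta+o(1))TA^2,
$$

and $\eta$ is arbitrary. $\square$

### 5.3. Finitely many spins

*Proof of Theorem 5.1(b):* Rescale so that $T=2N$. Then $\Omega\to0$, and the claim is $E^*=(2\gamma+o(1))N$. Write $K=\{\omega_1,\dots,\omega_N\}$.

*Lower bound.* Let $\mathcal G$ be the Green function of $\mathbb C\setminus\{\omega\in\mathbb R:|\omega|\ge1\}$. A feasible profile has a zero of order at least two at each $\omega_j$. Since $\operatorname{Re}\sqrt{1-z^2}\ge|y|$, the maximum principle gives, as above,

$$
\log|p(z)|\le2N\operatorname{Re}\sqrt{1-z^2}-2\sum_j\mathcal G(z,\omega_j).
$$

On $(-1,1)$, we have $\mathcal G(\omega,0)=\operatorname{arcosh}(1/|\omega|)$, whose integral is $\pi$. Comparison with the plane slit along $|\omega-\omega_j|\ge1-\Omega$ gives $\int_{-1}^1\mathcal G(\omega,\omega_j)\,d\omega\ge\pi(1-\Omega)$. Therefore

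$$
\int_{-1}^1\log\frac1p\ge\pi N(1-2\Omega),
$$

and Lemma 5.2 gives the lower bound.

*Upper bound.* With the Bessel function $J_N$, put

$$
w_1(z)=(1+2\Omega)^{-2N}J_N(Nz)^2\prod_j\Big(\frac{z-\omega_j}z\Big)^2,\qquad w_2(z)=\prod_j\varsigma\big(\eta(z-\omega_j)\big).
$$

Both functions are entire and vanish on $K$. Their types are at most $T$ and $\eta T$. On $\mathbb R$,

$$
|J_N(N\omega)|\le\min\big(1,(N|\omega|/2)^N/N!\big)\le\min(1,2|\omega|)^N,
$$

which gives $0\le w_1\le1$. Debye's formula [20, §10.41] gives

$$
\lim_{N\to\infty}\frac1N\log|J_N(iNY)|=\sqrt{1+Y^2}-\operatorname{arsinh}\frac1Y\ \ge\ Y-\frac1{2Y}.
$$

The inequality holds because the difference of its sides decreases to zero.

For fixed $Y$, the first term of (5.4) is thus at most $\pi N+o(N)$. For large fixed $Y$, the second is at most $\eta N$, uniformly in $|\omega_j|\le1$. Apply this construction with the duration $T/(1+\eta)$, use Lemma 3.3, and let $\eta\to0$. $\square$

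## 6. Examples

**Example 1 (Broadband excitation).** The main example of [3] has $X_0=e_3$, $X_f=e_1$, and $K=[-1,1]$. Here $\kappa_\pm=\gamma=\frac12$, and (3.6) becomes

$$
\mathcal E=-\frac1\pi\int\log\big(1-x_1(T,\omega)^2\big)\,d\omega .
$$

For each $T$ and $\varepsilon>0$, the optimal pulse is unique. A stationary pulse is optimal exactly when $a(\omega)+b(\omega)$ avoids the origin and has winding number zero. By Corollary 3.4, a uniform error of $10^{-5}$ requires $E>14.65$ at every duration, while $E<14.67$ suffices for long durations.

**Example 2 (Holding a transverse state).** Let $X_0=X_f=e_1$. Then $\kappa_\pm=0$ and $p_\circ=\sin^2(\omega T/2)$. By (3.4), every control satisfies

$$
E(u)=\frac2T\sum_{n\in\mathbb Z}\Big(1-(-1)^nx_1\big(T,n\pi/T\big)\Big).
$$

Problem (P2) is therefore an infinite-dimensional linear program. Since $\gamma=1$, holding this state costs asymptotically as much as a full inversion.

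**Example 3 (Universal rotations).** Let $U_f\in SU(2)$ be nondiagonal, and require $\|e^{-i\omega T/2}U(\omega)-U_f\|_{\mathrm{op}}\le\varepsilon$ on $K$. Choose $\xi=(1,0)$ and $\chi_-=U_f\xi$. The requirement becomes the convex constraint

$$
\operatorname{Re}\big[e^{-i\omega T/2}f(\omega)\big]\ge1-\varepsilon^2/2\quad\text{on }K,
$$

and $\kappa_+=|(U_f)_{21}|^2>0$. By Theorem 4.1, the minimum-energy control for this gate is unique whenever a feasible control exists.

## 7. Conclusion

For the Bloch ensemble with Larmor dispersion and common endpoints, minimum-energy steering is a convex problem in the error profile. When $\kappa_+>0$, its solution is unique, can be certified by a winding number, and can be computed through linear ensemble problems. In the limits of Theorem 5.1, the leading term of the cost depends on the endpoints only through $\gamma$. The proofs do not cover amplitude bounds, inhomogeneous control fields, relaxation, or general frequency-dependent endpoints.

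## 8. Appendix

### 8.1. The backward sweep: proof of Lemma 2.1

*Forward map.* Write $(a_t,b_t)$ for the solution of (2.1) starting at $(1,0)$. The $n$th term of its Picard series is

$$
\pm\int_{0<t_1<\dots<t_n<t}q(t_1)\bar q(t_2)q(t_3)\cdots\,e^{iz\ell}\,dt_1\cdots dt_n .
$$

Here $\ell=(t_2-t_1)+(t_4-t_3)+\cdots\in[0,t]$, with $t_{n+1}=t$ for odd $n$. Apply Plancherel's theorem in $t_1$ and the Cauchy–Schwarz inequality in the other variables. This shows that the term comes from a real $n$-linear map into $PW[0,t]$ of norm at most $(2\pi T^{n-1}/(n-1)!)^{1/2}$. Thus $(a_t-1,b_t)\in\mathcal H\times\mathcal H$ is continuous in $t$ and smooth in $q$.

*Energy.* Consider any solution on $[t_0,t_1]$ with $(a_t-1,b_t)$ continuous in $H^2\times H^2$ and $|a_t|^2+|b_t|^2=1$ on $\mathbb R$. The Poisson formula and monotone convergence give

$$
\mathcal N_t:=\|a_t-1\|^2+\|b_t\|^2=2\int(1-\operatorname{Re}a_t)=2\pi\lim_{y\to\infty}y\operatorname{Re}(1-a_t(iy)).
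$$

By (2.1),

$$
y\,b_t(iy)=ye^{-y(t-t_0)}b_{t_0}(iy)+\int_{t_0}^tye^{-y(t-s)}q(s)a_s(iy)\,ds .
$$

In $L^2(t_0,t_1)$, the first term tends to zero because $b_{t_0}(iy)=o(y^{-1/2})$. The second tends to $q$ because $a_s(iy)\to1$ uniformly. Since $a_{t_0}-a_{t_1}=\int_{t_0}^{t_1}\bar q\,b_t\,dt$, we obtain

$$
\mathcal N_{t_1}-\mathcal N_{t_0}=2\pi\int_{t_0}^{t_1}|q|^2dt. \tag{8.1}
$$

In particular, (2.3) holds.

*Sweep.* Let $(a,b)$ be a pair in the stated set. Let $P_0,Q_0\in L^2(0,\infty)$ be the kernels of $a-1$ and $b$. We seek $k(r)=q(T-r)$ and kernels $P_r,Q_r\in L^2(0,\infty)$ of $a_{T-r}-1$ and $b_{T-r}$.

Write (2.1) backward by variation of constants, and separate the positive and negative arguments of the kernels. This gives the equivalent system

$$
\begin{aligned}
P_r(\tau)&=P_0(\tau)+\int_0^r\bar k(s)\,Q_s(\tau)\,ds,\\
Q_r(\tau)&=Q_0(\tau+r)-\int_0^rk(s)\,P_s(\tau+r-s)\,ds,\\
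k(r)&=Q_0(r)-\int_0^rk(s)\,P_s(r-s)\,ds .
\end{aligned} \tag{8.2}
$$

The last equation says that the kernel of $b_{T-r}$ vanishes on the negative axis.

Work in $C([0,\delta];L^2)^2\times L^2(0,\delta)$, with the maximum of the three norms. By the Minkowski and Cauchy–Schwarz inequalities, the integrals in (8.2) define a real-bilinear map of norm at most $\sqrt\delta$.

Suppose $\|P_0\|^2+\|Q_0\|^2\le m^2$ and $8m\sqrt\delta\le1$. Then the right side of (8.2) is a $\frac12$-contraction of the ball of radius $2m$. So there is a solution, Lipschitz in the data. The same estimate on shorter intervals gives uniqueness among all solutions.

For $z\in\mathbb C_+$, the transforms of these kernels give the solution of (2.1) with terminal value $(a(z),b(z))$. That solution is entire in $z$ and has unit length on $\mathbb R$. By (8.1), $\|P_r\|^2+\|Q_r\|^2$ does not increase with $r$. Hence the step can be repeated, with the same $\delta$, up to $r=T$.

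This defines $q$, with Lipschitz dependence on bounded sets. Any control that produces $(a,b)$ solves (8.2), which proves injectivity.

*Initial value.* The sweep ends at an entire pair $(\alpha,\beta)\in(1+H^2)\times H^2$ of unit length on $\mathbb R$. Such a pair is bounded in $\mathbb C_+$. We must show that it equals $(1,0)$.

Let $U$ be the transition matrix of $q$, and let $\Psi$ be the matrix (2.2) of the given pair. On $\mathbb R$, the matrix $U^{-1}\Psi$ lies in $SU(2)$ and has first column $(\alpha,\beta)$. With $\tilde h(z)=\overline{h(\bar z)}$, it follows that

$$
U_{11}=a\tilde\alpha+b^\#\beta,\qquad U_{12}=a\tilde\beta-b^\#\alpha .
$$

Thus $a\tilde\alpha$ and $a\tilde\beta$ are bounded in $\mathbb C_+$. Since $a\to1$ at infinity there, so are $\tilde\alpha$ and $\tilde\beta$. By Liouville's theorem, $(\alpha,\beta)$ is constant, hence equal to $(1,0)$. $\square$

### 8.2. An entire function below the majorant

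**Lemma 8.1.** *In the setting of Section 5.2, let $R=1$ and $T\ge1$. There is an entire function $w_1$ of exponential type at most $T+4$ such that $0\le w_1\le\frac12e^V$ on $\mathbb R$ and*

$$
\log|w_1(iY)|\ge V(iY)-2\log(T^2/\Omega)-C_Y\qquad(Y>0),
$$

*where $C_Y$ depends only on $Y$.*

*Proof:* On $[0,\infty)$, the function $\operatorname{Re}\Theta$ is continuous, nondecreasing, and asymptotic to $Tx$. Let $x_j$ be the first point where it equals $(2j-1)\pi$, and put

$$
F(z)=c\prod_{j\ge1}\big(1-z^2/x_j^2\big),\qquad G=Fe^{i\Theta/2},
$$

with $c>0$ chosen so that $F(i)^2=e^{V(i)}$.

In the first quadrant, $\arg G$ is harmonic and $O(1+|z|)$. It vanishes on the imaginary axis. On the positive real axis, away from the $x_j$, it equals

$$
\tfrac12\operatorname{Re}\Theta(x)-\pi\,\#\{j:x_j\le x\}\in[-\pi/2,\pi/2].
$$

The Phragmén–Lindelöf principle and symmetry give $\operatorname{Re}G>0$ in $\mathbb C_+$. Applying the Schwarz lemma to $G$ and $1/G$, we find

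$$
\big|\log|F(z)|^2-V(z)\big|\le2\log\frac{|z+i|^2}{y},\qquad z=x+iy\in\mathbb C_+ . \tag{8.3}
$$

Since $F$ has only real zeros, $|F(x+iy)|$ increases with $|y|$. Together with (8.3), this shows that $F^2$ has type at most $T$.

Next, $|z^2-\Omega^2|\ge y\Omega$ and $A\le1$, so $|\Theta'(z)|\le T(1+(y\Omega)^{-1/2})$. With $y_0=\Omega/T^2$, this gives $V(x+iy_0)\le V(x)+3$. By (8.3),

$$
F(x)^2\le|F(x+iy_0)|^2\le e^{V(x)+3}(x^2+4)^2/y_0^2 .
$$

Since $(x^2+4)\operatorname{sinc}^2x\le5$, the function

$$
w_1=\frac{y_0^2}{50e^3}\,F^2\operatorname{sinc}^4
$$

satisfies $0\le w_1\le\frac12e^V$. The bound at $iY$ follows from (8.3) and $|\operatorname{sinc}(iY)|\ge1$. $\square$
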